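\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\Goff}{\Gamma_{\mathrm{off}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}

\title{A Pointwise Proof of the Label-Sensitive Suboptimality Bound\\
for Reinforcement Learning under Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an offline learner can obtain rewards for only a few transitions, its
performance depends on the dataset and on the labels it requests. Zhang,
Chaudhari, and Castro da Silva separate these two effects in a label-sensitive
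suboptimality bound. We prove their theorem, with the same hypotheses and
constants, by averaging one pointwise inequality. The proof condenses the
standard pessimism argument, which was already short, so the saving in this step
is modest. More is saved in the surrounding analysis. For exact labels, the
theorem's reward-confidence hypothesis holds deterministically, and martingale
concentration is unnecessary. The accompanying greedy design rate follows from
completing a square and summing a linear recursion. That rate needs an
availability condition missing from its original statement; we supply the
condition and give a counterexample without it.
\end{abstract}

\section{Introduction}

In many sequential-decision problems, recording a transition is cheap and
judging it is expensive. Reinforcement learning under limited feedback (RLLF)
models this imbalance by giving the learner a reward-free dataset and a small
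labeling budget~\citep{chaudhari}. To spend the budget well, one needs to know
how the chosen labels affect the return of the final policy.

Zhang, Chaudhari, and Castro da Silva~\citep{zhang} answer this question for
learners that keep their labels and fit a conservative reward model. Their main
result, Theorem~1, bounds suboptimality by an offline-learning error plus the
root-mean-square reward uncertainty along an optimal policy. Their proof splits
the performance gap into three differences of returns and gives an argument for
each. They justify the reward-confidence hypothesis by self-normalized
concentration, and they derive a budget-dependent rate from a spectral analysis
of greedy selection.

We compare rewards before forming returns. The two sides of the confidence bound
combine into one inequality between two state--action pairs. Its expectation
contains the suboptimality, the offline-learning error, and the uncertainty term
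all at once.

This note does three things:
\begin{enumerate}
\item Prove the label-sensitive bound at full strength from one pointwise
inequality (Theorem~\ref{thm:main}).
\item Remove concentration from the reward analysis when labels are exact, as
they are in the problem formulation of~\citep{zhang}
(Proposition~\ref{prop:exact}).
\item Give a short proof of the greedy design rate under an availability
condition (Theorem~\ref{thm:rate}), and show that the rate can fail without it
(Proposition~\ref{prop:counter}).
\end{enumerate}

\section{Related Work}

\paragraph{Pessimism and partially labeled offline RL.}
A learner that maximizes a lower bound on value loses at most the amount by
which it underestimates an optimal policy. This principle is well
established~\citep{buckman,jinpess,jiangxie}. The shortest treatments we know
are the proxy-objective bound of Buckman et al.~\citep[Theorem~1]{buckman} and
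the three-term decomposition in Li et al.~\citep[Section~3]{li}. The proof
in~\citep{zhang} is that decomposition with an optimization error added. The
clipped reward model, and an earlier separation of offline error from reward
error, are due to Hu et al.~\citep{hu}, who use the confidence ellipsoid of
Abbasi-Yadkori et al.~\citep{abbasi}. Our proof rests on the same principle and
applies it to individual rewards.

\paragraph{Greedy experimental design.}
Building a design one point at a time goes back at least to Wynn~\citep{wynn}.
Mussmann~\citep{mussmann} compares greedy variance reduction without repetition
to the best subset of the same size. That analysis and the one in~\citep{zhang}
both use the Sherman--Morrison formula and track the reciprocal of the variance.
We instead adapt the sampling argument of Maurey~\citep{pisier}, in the greedy
form due to Jones~\citep{jones} and Barron~\citep{barron}, which compares the
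best step with a small step in a random unbiased direction.

\section{Problem Formulation and Preliminaries}

\paragraph{Preliminaries.}
Consider an MDP $(\mathcal S,\mathcal A,p,r,\gamma,\eta)$ with rewards in
$[0,r_{\max}]$, discount $\gamma\in[0,1)$, and initial distribution $\eta$. We
write $x=(s,a)$ for a state--action pair and $\|v\|_A^2:=v^\top Av$. The
occupancy of a policy $\pi$ is the probability measure
$d^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi((S_t,A_t)\in\cdot)$. The
discounted return of $\pi$ under a bounded reward function $f$ is
\[
J_f(\pi)=(1-\gamma)^{-1}\,\E_{X\sim d^\pi}[f(X)],
\]
and $\pi_r^\star$ denotes a maximizer of $J_r$.

\begin{definition}[Linear MDP~\citep{jinlinear}]
\label{def:linear}
The MDP is linear if $r(x)=\phi(x)^\top\theta^\star$ and
$p(\cdot\mid x)=\phi(x)^\top\omega(\cdot)$, where $\phi(x)\in\mathbb R^d$,
$\|\phi(x)\|_2\le1$, $\|\theta^\star\|_2\le S_r$, and $\omega$ is a vector of
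$d$ measures on $\mathcal S$.
\end{definition}

\subsection{Reward Selection with Retained Labels}

The learner holds a pool $\D=\{(x_i,s_i')\}_{i=1}^N$ of reward-free
transitions. A strategy makes $B$ selections, possibly adaptively. Its first $b$
selections, denoted $\mathcal Q^{(b)}$, produce a labeled collection $\Y^{[b]}$
with labels $y_i$. We call the labels \emph{exact} if $y_i=r(x_i)$.

\subsection{Reward Model and Offline Learner}

Fix $\lambda\ge1$, a tolerance $\delta\in(0,1)$, and a noise parameter
$\sigma_r\ge0$. As in~\citep{hu,zhang}, with sums taken over $\Y^{[b]}$, set
\begin{align*}
\Lambda_b&:=\lambda I+\sum_i\phi(x_i)\phi(x_i)^\top,
&\hat\theta_b&:=\Lambda_b^{-1}\sum_i\phi(x_i)y_i,\\
\sigma_b(x)&:=\|\phi(x)\|_{\Lambda_b^{-1}},
&\alpha_b&:=\sqrt\lambda\,S_r
+\sigma_r\sqrt{2\log(1/\delta)+d\log(1+|\Y^{[b]}|/\lambda)}.
\end{align*}
The conservative reward is
$\tilde r_b(x):=\max\{\phi(x)^\top\hat\theta_b-\alpha_b\sigma_b(x),\,0\}$.
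An offline learner, given $\D$ and $\tilde r_b$, returns a policy $\pi^{[b]}$.
Its suboptimality is
$\SubOpt(\mathcal Q^{(b)}):=J_r(\pi_r^\star)-J_r(\pi^{[b]})$.

Theorem~1 of~\citep{zhang} takes two guarantees as hypotheses (Eqs.~(2) and~(3)
there). The \emph{reward-confidence bound} is
\begin{equation}
\label{eq:conf}
0\le r(x)-\tilde r_b(x)\le2\alpha_b\sigma_b(x)
\qquad\text{for all $b$ and $x$,}
\end{equation}
and the \emph{offline-learning guarantee} is
\begin{equation}
\label{eq:off}
J_{\tilde r_b}(\pi)-J_{\tilde r_b}(\pi^{[b]})\le\Goff(\D,\delta)
\qquad\text{for all $b$ and $\pi$.}
\end{equation}
The second is written in~\citep{zhang} for a maximizing $\pi$, which is
equivalent. As in Appendix~C of that paper, each guarantee has one success event
covering all rounds. The offline error is
\[
\Goff(\D,\delta):=\frac{2\beta_{\rm off}}{1-\gamma}
\max_{i\le N}\|\phi(x_i)\|_{\Lambda(\D)^{-1}},
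\qquad
\Lambda(\D):=\lambda_{\rm off}I+\sum_{i=1}^N\phi(x_i)\phi(x_i)^\top,
\]
where $\lambda_{\rm off}\ge1$ and $\beta_{\rm off}=O(\sqrt{\log N})$ when the
other parameters are fixed. Only our counterexample uses this explicit form.

\section{Pointwise Reward Comparison}
\label{sec:method}

\subsection{From a Pointwise Inequality to the Suboptimality Bound}

We begin with the main theorem of~\citep{zhang}.

\begin{theorem}[Label-sensitive suboptimality bound]
\label{thm:main}
In a linear MDP, consider any strategy with budget $B$, and suppose that
\eqref{eq:conf} and \eqref{eq:off} each hold with probability at least
$1-\delta$. Then, with probability at least $1-2\delta$, simultaneously for all
$b\in\{0,\ldots,B\}$,
\begin{equation}
\label{eq:main}
\SubOpt(\mathcal Q^{(b)})
\le
\Goff(\D,\delta)
+\frac{2\alpha_b}{1-\gamma}
\sqrt{\E_{X\sim d^{\pi_r^\star}}\bigl[\sigma_b(X)^2\bigr]}.
\end{equation}
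\end{theorem}

Appendix~\ref{app:main} contains the proof. Its one observation is that the true
advantage of a pair $x$ over a pair $x'$ exceeds the modeled advantage by at
most $2\alpha_b\sigma_b(x)$. Uncertainty at $x'$ does not enter. Drawing $x$
from the optimal policy and $x'$ from the learned policy therefore leaves only
the optimal occupancy in the bound.

\subsection{Reward Confidence without Concentration}

Theorem~\ref{thm:main} applies to any labels satisfying \eqref{eq:conf}, noisy
or not. In the problem formulation and algorithm of~\citep{zhang}, a query
returns $r(x_i)$ itself. In that case the hypothesis can be dropped.

\begin{proposition}[Deterministic reward confidence]
\label{prop:exact}
In a linear MDP with exact labels, \eqref{eq:conf} always holds, even if
$\Y^{[b]}$ contains repeated entries. Hence \eqref{eq:main} holds for all $b$
whenever \eqref{eq:off} does, and the probability in Theorem~\ref{thm:main}
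improves to $1-\delta$.
\end{proposition}

The proof, in Appendix~\ref{app:exact}, keeps only the ridge-bias estimate from
the usual confidence analysis~\citep{abbasi,zhang}. Appendix~\ref{app:rates}
then turns \eqref{eq:main} into a rate in the budget $B$.

\section{Discussion and Conclusion}

Table~\ref{tab:compare} lists the steps in the two analyses. None of our proofs
invokes a lemma of~\citep{zhang} or an outside result beyond elementary linear
algebra and probability.

\begin{table}[h]
\centering
\caption{Steps used in each proof. Appendix numbers refer to~\citep{zhang}.}
\label{tab:compare}
\small
\begin{tabularx}{\linewidth}{lXX}
\toprule
Result & Zhang et al. & This note\\
\midrule
Suboptimality bound
& Three-term split; monotonicity of returns; auxiliary optimal policy;
trajectory expansion; Jensen (C.1)
& One pointwise inequality; one expectation; Jensen\\
\addlinespace
Reward confidence
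& Self-normalized concentration; determinant bound; bias bound; two clipping
cases (B.1, also covers noise)
& Bias bound and $r\ge0$ (exact labels)\\
\addlinespace
Greedy rate
& Sherman--Morrison; matrix square root; eigenvalue inequality; quadratic
recursion (C.2, D.2)
& Completing a square; unbiased sampling; linear recursion\\
\bottomrule
\end{tabularx}
\end{table}

For Theorem~\ref{thm:main} alone, our advantage over the shortest general
treatments~\citep{buckman,li} is one of arrangement: we pass from rewards to
returns once, and there is no decomposition to assemble. We have not found a
proof based on a different principle. There is little left to remove, since the
proof uses each side of \eqref{eq:conf} once, \eqref{eq:off} once, and Jensen's
inequality once. The reductions in machinery are in the last two rows of the
table.

\appendix

\section{Proofs for Section~\ref{sec:method}}

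\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
With probability at least $1-2\delta$, both \eqref{eq:conf} and \eqref{eq:off}
hold. Fix such an outcome and a round $b$. By \eqref{eq:conf}, all pairs $x,x'$
satisfy
\[
r(x)-r(x')\le\tilde r_b(x)-\tilde r_b(x')+2\alpha_b\sigma_b(x).
\]
Average over $x\sim d^{\pi_r^\star}$ and $x'\sim d^{\pi^{[b]}}$, and divide by
$1-\gamma$:
\[
\SubOpt(\mathcal Q^{(b)})
\le
\underbrace{J_{\tilde r_b}(\pi_r^\star)-J_{\tilde r_b}(\pi^{[b]})}
_{\le\,\Goff(\D,\delta)\text{ by \eqref{eq:off}}}
+\frac{2\alpha_b}{1-\gamma}
\underbrace{\E_{X\sim d^{\pi_r^\star}}[\sigma_b(X)]}
_{\le\,\sqrt{\E[\sigma_b(X)^2]}\text{ by Jensen}}.
\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

\begin{proof}
Exact labels give $\Lambda_b\hat\theta_b=(\Lambda_b-\lambda I)\theta^\star$, so
$\theta^\star-\hat\theta_b=\lambda\Lambda_b^{-1}\theta^\star$. By
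Cauchy--Schwarz and $\Lambda_b\succeq\lambda I$,
\[
|r(x)-\phi(x)^\top\hat\theta_b|
\le\lambda\|\theta^\star\|_{\Lambda_b^{-1}}\,\sigma_b(x)
\le\sqrt\lambda\,S_r\,\sigma_b(x)
\le\alpha_b\sigma_b(x).
\]
Thus $\ell:=\phi^\top\hat\theta_b-\alpha_b\sigma_b$ satisfies
$r-2\alpha_b\sigma_b\le\ell\le r$. Since $r\ge0$, we have
$\ell\le\max\{\ell,0\}=\tilde r_b\le r$, which gives \eqref{eq:conf}. The
argument of Appendix~\ref{app:main} now applies on the event \eqref{eq:off}
alone.
\end{proof}

\section{Analysis of Greedy Selection}
\label{app:rates}

This appendix treats Theorem~3 and Corollary~1 of~\citep{zhang}. We prove both
under an availability condition, then show that both can fail without it.

\subsection{A rate in the labeling budget}

For a probability measure $\nu$ on state--action pairs, define
\[
\Sigma(\nu):=\E_\nu[\phi\phi^\top],
\qquad
r_\nu:=\mathrm{rank}\,\Sigma(\nu),
\qquad
\Phi(\Y^{[b]};\nu):=\E_\nu[\sigma_b^2]=\tr\bigl(\Lambda_b^{-1}\Sigma(\nu)\bigr).
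\]
In each round, the \emph{greedy rule} for $\nu$ labels one permitted transition,
chosen to minimize the next value of $\Phi(\cdot\,;\nu)$. This is the exact-gain
rule of~\citep{zhang}, where the permitted transitions are the unlabeled ones.

\begin{definition}[Availability]
A probability measure $\nu$ on the pool is \emph{available} if, in every round
$b<B$, each feature vector in its support belongs to some permitted transition.
\end{definition}

Availability holds if the pool has $B$ initially unlabeled copies of each such
vector, or if repeated selections are permitted. With exact labels, a repeat
needs no new feedback, because it only adds another copy of a known label to
$\Y^{[b]}$.

\begin{theorem}[Greedy design rate]
\label{thm:rate}
If $\nu$ is available and $B\ge1$, the greedy rule satisfies
$\Phi(\Y^{[B]};\nu)\le2r_\nu/B$.
\end{theorem}

\begin{proof}
\emph{Step 1: completing a square.}
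For $\Lambda\succ0$, vectors $u,z,w$, and a scalar $c$,
\[
2u^\top w-w^\top(\Lambda+zz^\top)w
=\bigl[2(u-cz)^\top w-w^\top\Lambda w\bigr]
+\bigl[2c\,z^\top w-(z^\top w)^2\bigr].
\]
Since $\max_w(2v^\top w-w^\top Aw)=\|v\|_{A^{-1}}^2$ for $A\succ0$, bounding
each bracket and maximizing the left side gives
\begin{equation}
\label{eq:square}
\|u\|_{(\Lambda+zz^\top)^{-1}}^2\le\|u-cz\|_{\Lambda^{-1}}^2+c^2.
\end{equation}

\emph{Step 2: comparing with a random query.}
Let $U,Z$ be the features of two independent draws from $\nu$. Put
$\Sigma:=\Sigma(\nu)$ and $K:=U^\top\Sigma^+Z$, where $\Sigma^+$ is the
pseudoinverse. As $U$ lies in the range of $\Sigma$ almost surely,
\[
\E[KZ\mid U]=\Sigma\Sigma^+U=U,
\qquad
\E[K^2]=\tr(\Sigma^+\Sigma\Sigma^+\Sigma)=r_\nu.
\]
Write $F_b:=\Phi(\Y^{[b]};\nu)=\E\|U\|_{\Lambda_b^{-1}}^2$. By availability, the
greedy query is at least as good as a query with feature $Z$. For any real $t$,
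\eqref{eq:square} with $c=tK$ therefore yields
\[
F_{b+1}
\le\E\|U-tKZ\|_{\Lambda_b^{-1}}^2+t^2\,\E[K^2]
\le(1-2t)F_b+2r_\nu t^2.
\]
The last step expands the square and uses $\|Z\|_{\Lambda_b^{-1}}\le1$, which
holds because $\lambda\ge1$.

\emph{Step 3: summing.}
Taking $t=1/(b+1)$ gives
\[
(b+1)^2F_{b+1}\le(b^2-1)F_b+2r_\nu\le b^2F_b+2r_\nu.
\]
Summing over $b=0,\ldots,B-1$ gives $B^2F_B\le2r_\nu B$.
\end{proof}

\begin{corollary}[Suboptimality rate]
\label{cor:rate}
Under the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:rate}, suppose that
$\Sigma(d^{\pi_r^\star})\preceq\kappa\,\Sigma(\nu)$. With probability at least
$1-2\delta$, or $1-\delta$ for exact labels, the greedy rule satisfies
\[
\SubOpt(\mathcal Q^{(B)})
\le\Goff(\D,\delta)+\frac{2\alpha_B}{1-\gamma}\sqrt{\frac{2\kappa r_\nu}{B}}.
\]
\end{corollary}

\begin{proof}
Taking the trace against $\Lambda_B^{-1}\succ0$ gives
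$\Phi(\Y^{[B]};d^{\pi_r^\star})\le\kappa\,\Phi(\Y^{[B]};\nu)\le2\kappa r_\nu/B$.
Substitute this into \eqref{eq:main}, using Proposition~\ref{prop:exact} for
exact labels.
\end{proof}

\subsection{Failure without availability}

The rate statements in~\citep{zhang} forbid repeats and do not assume
availability. Step~1 of their rate proof bounds the best \emph{unlabeled} gain
below by the $\nu$-average gain. This can fail once $\nu$ has mass on labeled
transitions. Their Theorem~1 is unaffected.

\begin{proposition}[Counterexample without repeats]
\label{prop:counter}
There are a linear MDP with exact labels, a pool, a measure $\nu$ on the pool
with $\kappa=r_\nu=1$, and a learner satisfying \eqref{eq:off}, such that every
choice of $B=200$ distinct pool entries violates the bounds of both
Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate}.
\end{proposition}

\begin{proof}
Take one state, $\gamma=0$, and actions $a_1,a_2,a_3$ with features $(1,0)$,
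$(0,1)$, and $(\frac1{20},\frac{19}{20})$. Let both coordinates of $\omega$ be
the point mass on the state. Set $\theta^\star=(1,\frac12)$, $S_r=2$,
$\lambda=1$, and $\sigma_r=0$. The rewards are $1,\frac12,\frac{21}{40}$, and
$\alpha_B=2$. The pool has one entry for $a_1$ and $n\ge200$ entries for each of
$a_2,a_3$. Let $\nu=d^{\pi_r^\star}$ be the point mass on $a_1$. The learner
maximizes $\tilde r_b$ exactly, so \eqref{eq:off} holds.

\emph{Step 1: the design rate fails.}
Any $200$ distinct entries give
$(\Lambda_B)_{11}\le1+1+\frac{200}{400}=\frac52$. Hence
\[
\Phi(\Y^{[B]};\nu)=\sigma_B(a_1)^2=(\Lambda_B^{-1})_{11}
\ge\frac1{(\Lambda_B)_{11}}\ge\frac25>\frac{2r_\nu}{B}.
\]

\emph{Step 2: the suboptimality rate fails.}
Since $\hat\theta_B=(I-\Lambda_B^{-1})\theta^\star$, we have
$\|\hat\theta_B\|_2\le\sqrt{5/4}<\sqrt{8/5}\le\alpha_B\sigma_B(a_1)$. Thus
$\tilde r_B(a_1)=0$. Some $a\in\{a_2,a_3\}$ has at least $100$ labels, so
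$\sigma_B(a)\le\frac1{10}$, and Proposition~\ref{prop:exact} gives
$\tilde r_B(a)\ge\frac12-\frac4{10}>0$. The learner therefore never plays $a_1$,
and $\SubOpt(\mathcal Q^{(B)})\ge\frac{19}{40}$.

The claimed bound is $\Goff(\D,\delta)+\frac{16}{40}$. The features of $a_2$ and
$a_3$ span $\mathbb R^2$, so the least eigenvalue of $\Lambda(\D)$ grows
linearly in $n$. Hence $\Goff(\D,\delta)=O(\sqrt{\log n/n})$, which is below
$\frac3{40}$ for large $n$.
\end{proof}

\section{Limitations}

Like the original theorem, Theorem~\ref{thm:main} assumes the offline-learning
guarantee \eqref{eq:off}; we do not establish it for any general offline-RL
algorithm. If that guarantee is known only for each round separately, our proof
gives \eqref{eq:main} for each round separately. For noisy labels,
\eqref{eq:conf} also remains a hypothesis, and verifying it takes a
concentration inequality such as that of~\citep{abbasi}. Finally,
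Theorem~\ref{thm:rate} concerns greedy selection against a fixed measure. It
gives no rate for the adaptive SURE score of~\citep{zhang}.

\end{document}
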